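# A SHORT PROOF OF THE TRANSFER BOUND FOR KRYLOV SUBSPACE-PRESERVING GRAPH COARSENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polynomial filter trained on a coarsened graph gives a different output when it is deployed on the original graph. A recent theorem shows that the squared worst-case difference agrees, up to a factor of $K+1$ for filters of degree at most $K$, with a k-means cost on the propagated features. The existing proof follows the error from hop to hop. It uses one induction to rewrite the coarse propagation as a product of projected operators, and a second to bound the error of that product. We prove the full theorem with neither. The errors of all hops, placed side by side, have the same supernode means as a copy that is propagated once and delayed by one hop. When the sums of squares of the two matrices are subtracted, the means cancel and the bound follows in one line. A graph with four nodes shows that the constants of the theorem are optimal.

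## 1 INTRODUCTION

Graph neural networks (GNNs) are costly to train on large graphs. *Graph coarsening* lowers this cost by replacing groups of nodes with supernodes before training (Loukas, 2019; Huang et al., 2021). The weights of the model are not yet known at that point, so a guarantee must hold for a whole class of them. For polynomial filters (Defferrard et al., 2016), every output is a combination of the features and their first $K$ propagations, which span the block Krylov subspace (Luan et al., 2019).

Joly & Keriven (2024) introduced a coarse propagation operator under which spectral approximation controls message passing on an invariant subspace, and Joly et al. (2026) carry this guarantee over to a two-level architecture. For the same operator, Anonymous (2026, Theorem 1) bounds the worst-case error of a polynomial filter on both sides by the k-means cost of the propagated features, with no invariance assumption. The substance of that theorem is its upper bound. To our knowledge its only proof is the original one, which establishes a product formula by induction, derives an error recursion from it, splits the recursion orthogonally, and concludes by a second induction.

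This second induction has a precedent outside graph learning. Sen (2011, Lemma 2) uses it to show that the squared error of a product of orthogonal projectors is at most the sum of their individual squared errors, an inequality that also underlies the quasi-optimality of tensor truncation (Grasedyck, 2010). Khabbazi Oskouei et al. (2019) compute the gap in this inequality by expanding squares and combining three telescoping identities. All of these arguments work with products of projectors.

In this paper, we work with supernode means. Our main tool is the classical identity behind the analysis of variance (Fisher, 1925) and Ward's clustering criterion (Ward, 1963): a sum of squares splits into a term for the group means and a term for the deviations from them. The contributions are the following:

- We prove all three parts of the theorem of Anonymous (2026), with the same constants, by comparing two matrices that have equal means. The proof needs no auxiliary lemma, product of projectors or induction over hops (Section 3, Appendix A).
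- We show that the constants cannot be improved for any $K$, even for the GCN operator on four nodes (Section 4.2).

## 2 Technical Background

### 2.1 Graph notation

The definitions in this section are those of Anonymous (2026). The graph $G$ has $n$ nodes, features $X\in\mathbb R^{n\times d}$ and a propagation operator $S\in\mathbb R^{n\times n}$. An example is the GCN operator $(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$, where $A$ and $D$ are the adjacency and degree matrices (Kipf & Welling, 2017). The original setting takes $S$ symmetric and $\|X\|_F=1$; neither convention is needed here. We use the standard inequalities

$$\|SY\|_F\le\|S\|_2\|Y\|_F,\qquad \|YW\|_F\le\|Y\|_F\|W\|_2,$$

which are the definition of the spectral norm applied to each column and to each row of $Y$, respectively.

### 2.2 Graph coarsening

A *coarsening* $\pi$ partitions the nodes into $k$ nonempty supernodes $C_1,\dots,C_k$. Let $P\in\{0,1\}^{n\times k}$ be the membership matrix of this partition, and set

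$$H=\operatorname{diag}(|C_1|,\dots,|C_k|),\qquad R=H^{-1}P^\top,\qquad R^+=P,\qquad \Pi^\perp=I-R^+R.$$

For a matrix $Y$ with $n$ rows, row $c$ of $RY$ is the average of the rows of $Y$ in $C_c$. For a matrix $Z$ with $k$ rows, $R^+Z$ copies row $c$ of $Z$ to every node of $C_c$. We therefore call $RY$ the *means* of $Y$ and $\Pi^\perp Y$ its *deviations*. The coarse graph carries the features $RX$ and the operator $S_c=RSR^+$ (Joly & Keriven, 2024).

### 2.3 Polynomial filters and the transfer error

Fix $K\ge0$. A filter with coefficients $W_0,\dots,W_K\in\mathbb R^{d\times d}$ returns $\sum_\ell S^\ell XW_\ell$ on $G$. Run on the coarse graph and copied back to the nodes, it returns $\sum_\ell R^+S_c^\ell RXW_\ell$. The two outputs differ by $\sum_\ell e_\ell W_\ell$, where

$$e_\ell:=S^\ell X-R^+S_c^\ell RX \tag{1}$$

is the *error at hop* $\ell$.

**Definition 1.** The *worst-case transfer error* of $\pi$, also called its Krylov approximation constant, is

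$$\mathcal E^\star(\pi):=\sup\Big\{\Big\|\sum_{\ell=0}^K e_\ell W_\ell\Big\|_F\;:\;\sum_{\ell=0}^K\|W_\ell\|_2\le1\Big\}.$$

The *residuals* and the *objective* of $\pi$ are

$$\delta_\ell(\pi):=\|\Pi^\perp S^\ell X\|_F,\qquad \mathcal E(\pi):=\sum_{\ell=0}^K\delta_\ell(\pi)^2 .$$

Thus $\mathcal E(\pi)$ is the k-means cost of $\pi$ on the rows of $[X,SX,\dots,S^KX]$.

## 3 Methodology

Section 3.1 states the theorem and Section 3.2 describes the comparison on which our argument rests. The complete proof is in Appendix A.

### 3.1 The transfer bound

**Theorem 1** (Anonymous, 2026)**.** *Suppose that $\|S\|_2\le1$, and fix $1\le k<n$.*

(i) *Each coarsening $\pi$ with $k$ supernodes satisfies*

$$\frac{\mathcal E(\pi)}{K+1}\;\le\;\max_{0\le\ell\le K}\delta_\ell(\pi)^2\;\le\;\mathcal E^\star(\pi)^2\;\le\;\mathcal E(\pi). \tag{2}$$

(ii) *It also satisfies, for all $\ell\ge0$ and $Z\in\mathbb R^{k\times d}$,*

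$$\|S^\ell X-R^+Z\|_F^2\;=\;\delta_\ell(\pi)^2+\|H^{1/2}(RS^\ell X-Z)\|_F^2\;\ge\;\delta_\ell(\pi)^2. \tag{3}$$

*This includes $Z=(S_c')^\ell RX$ for an arbitrary $S_c'\in\mathbb R^{k\times k}$.*

(iii) *If $\pi^\sharp$ minimizes $\mathcal E$ and $\pi^\star$ minimizes $\mathcal E^\star$ among these coarsenings, then $\mathcal E^\star(\pi^\sharp)\le\sqrt{K+1}\,\mathcal E^\star(\pi^\star)$.*

Part (i) makes the k-means cost a substitute for the worst-case error. Part (ii) says that no computation on the coarse graph recovers the deviations, which gives the lower bound in (i). Part (iii) is the resulting guarantee for an optimal k-means partition. The main task is to show that $\|e_\ell\|_F^2\le\mathcal E(\pi)$ for every $\ell\le K$.

### 3.2 Two matrices with equal means

The deviations of $e_\ell$ are those of $S^\ell X$, so the objective already accounts for them. The difficulty lies in the means of $e_\ell$, which depend on all earlier hops. We cancel these means against a second matrix, so that they never have to be estimated. Consider

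$$\begin{aligned}U&:=[\,e_0,\;\;e_1,\;\;\dots,\;\;e_\ell\,],\\ \widetilde U&:=[\,0,\;Se_0,\;\dots,\;Se_{\ell-1}\,].\end{aligned} \tag{4}$$

The choice $S_c=RSR^+$ gives these matrices the same means. Hence $\|U\|_F^2-\|\widetilde U\|_F^2$ involves only deviations, and it is at most $\mathcal E(\pi)$. On the other hand, $\widetilde U$ omits the last block of $U$ and enlarges none of the others, so the same difference is at least $\|e_\ell\|_F^2$.

## 4 Analysis

### 4.1 Comparison with earlier proofs

Table 1 lists the steps of the original proof that Theorem 1 depends on. The simplification is in the first five rows. The last two steps are already short, and we take them from Anonymous (2026) and prove them in place.

Table 1: Steps in the two proofs of Theorem 1, with $\Pi=R^+R$.

| Step | Anonymous (2026) | Appendix A |
|---|---|---|
| Part (ii) | orthogonal ranges and a trace computation | scalar variance identity |
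| $R^+S_c^\ell R=(\Pi S)^\ell\Pi$ | separate lemma, by induction | not needed |
| $e_\ell=\Pi^\perp S^\ell X+\Pi Se_{\ell-1}$ | derived from that lemma | only the means, read off Equation (1) |
| Bound on the means of $e_\ell$ | second orthogonality argument and norm of $\Pi S$ | not needed, since the means cancel |
| Accumulation over hops | second induction | one subtraction |
| From hops to filters | triangle inequality | same |
| Part (iii) | two applications of (i) | same |

Both proofs rest on the splitting of a sum of squares and on $\|S\|_2\le1$. The first of these facts is part (ii) of the theorem and the second is its hypothesis. The comparison in Equation (4) removes the operator calculations that stood between them and the conclusion.

The arguments for products of projectors do not offer a shorter route. The lemma of Sen (2011) has no propagation between its projectors, and inserting $S$ into its induction reproduces the middle column of Table 1. The closest relative of our computation is Equation (3.22) of Khabbazi Oskouei et al. (2019). After rearrangement, it is the analogue of the equality in Equation (6) below for varying projectors and $S=I$. There it requires a preparatory lemma with three identities, whereas here it is immediate from the equality of means. Finally, Anonymous (2026, Section 3.3) also sums part (ii) over the hops, in order to isolate the effect of edge pruning, but does not bound the resulting term for the means.

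### 4.2 Sharpness of the constants

Anonymous (2026) measures the slack in Equation (2) on benchmark graphs. In the worst case there is none, in either part (i) or part (iii).

**Proposition 1.** *For each $K\ge0$, there is a graph with $n=4$ and $d=1$ such that, for the GCN operator and $k=3$, some minimizers $\pi^\sharp$ of $\mathcal E$ and $\pi^\star$ of $\mathcal E^\star$ satisfy*

$$\mathcal E^\star(\pi^\sharp)^2=\mathcal E(\pi^\sharp)=\mathcal E(\pi^\star)=(K+1)\,\mathcal E^\star(\pi^\star)^2>0 .$$

The objective counts a residual once for each hop at which it is present. It therefore cannot distinguish a large residual that disappears after one hop from a small one that persists, and the example contains one of each.

## 5 Conclusion

We prove the transfer bound for Krylov subspace-preserving coarsening from one identity for sums of squares. Applied to a single hop, the identity gives the lower bound. Applied to the errors of all hops and to their delayed copy, it gives the upper bound, and both constants are optimal. Like the original proof, the argument for the upper bound requires the coarse operator $RSR^+$. After edge pruning the two matrices need not have equal means, and bounding their difference for a specific pruning rule is left for future work.

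## AI USE STATEMENT

This paper, including its proofs, was written by a large language model.

## REFERENCES

Anonymous. Krylov subspace-preserving graph coarsening for scalable graph learning. Under review for ICLR 2027, 2026.

Michaël Defferrard, Xavier Bresson, and Pierre Vandergheynst. Convolutional neural networks on graphs with fast localized spectral filtering. In *Advances in Neural Information Processing Systems 29*, pp. 3837–3845, 2016.

Ronald A. Fisher. *Statistical Methods for Research Workers*. Oliver and Boyd, 1925.

Lars Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.*, 31(4):2029–2054, 2010.

Zengfeng Huang, Shengzhong Zhang, Chong Xi, Tang Liu, and Min Zhou. Scaling up graph neural networks via graph coarsening. In *KDD '21*, pp. 675–684, 2021.

Antonin Joly and Nicolas Keriven. Graph coarsening with message-passing guarantees. In *Advances in Neural Information Processing Systems 37*, 2024. arXiv:2405.18127.

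Antonin Joly, Nicolas Keriven, and Aline Roumy. CoRe-GNN: Multilevel message passing on coarsened graphs. arXiv:2608.02128, 2026.

Samad Khabbazi Oskouei, Stefano Mancini, and Mark M. Wilde. Union bound for quantum information processing. *Proc. R. Soc. A*, 475(2221):20180612, 2019. Equation numbers refer to arXiv:1804.08144.

Thomas N. Kipf and Max Welling. Semi-supervised classification with graph convolutional networks. In *International Conference on Learning Representations*, 2017.

Andreas Loukas. Graph reduction with spectral and cut guarantees. *J. Mach. Learn. Res.*, 20(116):1–42, 2019.

Sitao Luan, Mingde Zhao, Xiao-Wen Chang, and Doina Precup. Break the ceiling: Stronger multi-scale deep graph convolutional networks. In *Advances in Neural Information Processing Systems 32*, pp. 10943–10953, 2019.

Pranab Sen. Achieving the Han-Kobayashi inner bound for the quantum interference channel by sequential decoding. arXiv:1109.0802, 2011.

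Joe H. Ward, Jr. Hierarchical grouping to optimize an objective function. *J. Amer. Statist. Assoc.*, 58(301):236–244, 1963.

## APPENDIX

## A PROOFS

**Proof of Theorem 1.**

*Part (ii).* Real numbers $y_1,\dots,y_m$ with mean $\bar y$ satisfy $\sum_i y_i^2=\sum_i(y_i-\bar y)^2+m\bar y^2$, because $\sum_i(y_i-\bar y)=0$. Summing over the supernodes and the columns of any matrix $Y$ with $n$ rows gives

$$\|Y\|_F^2=\|\Pi^\perp Y\|_F^2+\|H^{1/2}RY\|_F^2. \tag{5}$$

Subtracting $R^+Z$ from $S^\ell X$ subtracts $Z$ from the means and leaves the deviations unchanged. Hence Equation (3) is Equation (5) for $Y=S^\ell X-R^+Z$. In particular, $\|\Pi^\perp e_\ell\|_F=\delta_\ell(\pi)\le\|e_\ell\|_F$.

*Part (i).* The means of $e_j$ are $RS^jX-S_c^jRX$. This is $0$ for $j=0$, and it equals $RSe_{j-1}$ for $j\ge1$ because $RSR^+=S_c$. For $0\le\ell\le K$, the matrices $U=[e_0,e_1,\dots,e_\ell]$ and $\widetilde U=[0,Se_0,\dots,Se_{\ell-1}]$ therefore have the same last term in Equation (5). Since $\|Se_j\|_F\le\|e_j\|_F$,

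$$\|e_\ell\|_F^2\;\le\;\|U\|_F^2-\|\widetilde U\|_F^2\;=\;\sum_{j=0}^{\ell}\delta_j(\pi)^2-\|\Pi^\perp\widetilde U\|_F^2\;\le\;\mathcal E(\pi). \tag{6}$$

Whenever $\sum_\ell\|W_\ell\|_2\le1$, it follows that $\|\sum_\ell e_\ell W_\ell\|_F\le\sum_\ell\|e_\ell\|_F\|W_\ell\|_2\le\sqrt{\mathcal E(\pi)}$, which is the last inequality of Equation (2). Taking $W_\ell=I_d$ and all other coefficients zero gives $\mathcal E^\star(\pi)\ge\|e_\ell\|_F\ge\delta_\ell(\pi)$, which is the middle one. The first holds because an average is at most a maximum.

*Part (iii).* By (i) and the minimality of $\pi^\sharp$,

$$\mathcal E^\star(\pi^\sharp)^2\le\mathcal E(\pi^\sharp)\le\mathcal E(\pi^\star)\le(K+1)\,\mathcal E^\star(\pi^\star)^2. \qquad\square$$

**Proof of Proposition 1.** Take the nodes $1,2,3,4$ and the single edge $\{1,2\}$. The GCN operator averages the first two coordinates and fixes the other two, so $\|S\|_2=1$. Put $a=\sqrt{K+1}$ and

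$$X=(a,\,-a,\,5a+1,\,5a-1)^\top,\qquad\text{so that}\qquad S^\ell X=(0,\,0,\,5a+1,\,5a-1)^\top\quad(\ell\ge1).$$

The claim is unaffected by rescaling $X$ to unit norm. A coarsening with three supernodes merges exactly one pair, which leaves three cases.

- *The pair $\{1,2\}$.* Here $\delta_0^2=2a^2$ and $\delta_\ell=0$ for $\ell\ge1$, so Equation (2) gives $(\mathcal E^\star)^2=\mathcal E=2a^2$.
- *The pair $\{3,4\}$.* Here $RX=(a,-a,5a)^\top$, and $S_c$ averages the first two coordinates and fixes the third. Thus $e_\ell=(0,0,1,-1)^\top$ and $\delta_\ell^2=2$ for every $\ell\ge0$, so $(\mathcal E^\star)^2=2$ and $\mathcal E=2(K+1)=2a^2$.
- *Any other pair.* The two features differ by at least $4a-1\ge3a$, so $\mathcal E\ge(\mathcal E^\star)^2\ge\delta_0^2\ge9a^2/2$.

The first coarsening therefore minimizes $\mathcal E$, in a tie with the second, and the second minimizes $\mathcal E^\star$. Taking them as $\pi^\sharp$ and $\pi^\star$ makes all four quantities in the statement equal to $2a^2$. $\square$
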